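\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

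\title{A Short Proof of Perfect Recovery for Random Geometric\\
Graph Matching with Shallow Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Liu and Austern that a two-layer graph neural network
matches two noisy copies of a random intersection graph and recovers their hidden
binary features. We prove it from a single application of Markov's inequality.
Specifically, a neuron can err only if a certain sum of $n-1$ conditionally
i.i.d.\ terms fails to have the correct sign. One exponential moment of this sum
accounts for the random degree, the features of the neighbors, and the Gaussian
noise together, so no concentration of degrees is needed. The resulting error bound
implies the original one, constants included, and holds for denser graphs.
Finally, the same computation shows that our density restriction is needed and that
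its constant is best possible.
\end{abstract}

\section{INTRODUCTION}
A graph neural network (GNN) updates the representation of a vertex by combining
those of its neighbors~\citep{kipf2017}. When adjacent vertices have similar
features, this averages out noise and may make vertices easier to identify.
\citet{liu2025} made this intuition rigorous for graph matching. They consider two
observations of one random intersection graph, each with missing edges and noisy
features. Their main theorem says that one round of averaging and thresholding
restores every feature vector, and with it the vertex correspondence.

The original proof follows the computation of the network stage by stage. It bounds
the edge probability from both sides and shows that the degrees concentrate. Given
the degree, it bounds the averaged noise, the averaged signal at a zero coordinate,
and the averaged signal at a nonzero coordinate. It then recombines these estimates
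and removes the conditioning. This takes nine lemmas and three propositions.

Our starting point is that the degree need not be estimated at all. The average of
numbers $Y_j$ over a neighborhood $N_i$ is at least $\theta$ exactly when
\begin{equation*}
\sum_{j \ne i} \one\{j \in N_i\}\,(Y_j - \theta) \ge 0.
\end{equation*}
This sum has a deterministic number of terms. Given the feature of vertex $i$, they
are i.i.d.\ with an explicit moment generating function, and Markov's inequality
applies directly.

\subsection{Contributions}
Our main contribution is a simpler proof of \citet[Theorem~1]{liu2025}.
In more detail:
\begin{enumerate}
\itemsep0em
\item We derive the theorem from one tail bound (Proposition~\ref{pp:tail}) and one
calculation about a single pair of vertices (Lemma~\ref{lm:pair}). Degree
concentration, the upper bound on the edge probability, the split into signal and
noise, and the separate tail estimates for the two kinds of error all disappear.
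No outside concentration result is quoted.
\item Nothing is lost quantitatively. Our bound implies the finite-sample
Theorems~4 and~5 of \citet{liu2025}. Their density assumption
$m \le (12t)^{-t} n$ is relaxed to $m \le bn$ for any constant $b < 2^{-t}$, where
$m$ is the degree parameter and $t$ is the intersection threshold.
\item We show that the constant $2^{-t}$ cannot be increased.
\end{enumerate}

\subsection{Limitations}
Two points about the scope should be kept in mind:
\begin{enumerate}
\itemsep0em
\item Theorem~1 of \citet{liu2025} is printed without a density assumption, although
the appendix results that prove it assume $m \le (12t)^{-t} n$. Read literally for
all $m \le n$, it is false (Theorem~\ref{th:dense}). We therefore state our weaker
assumption explicitly.
\item We do not revisit the impossibility theorems or the experiments of that paper.
\end{enumerate}

\subsection{Related work}
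The model, the network, and the recovery condition are due to \citet{liu2025}, whose
proof is the only earlier one we know. We keep three of its elementary ideas and
prove them again here: the symmetry argument for the mean feature of a neighbor
(their Lemma~6), the use of one binomial term to bound the edge probability from
below on supports of typical size (within their Lemma~3), and the passage from
distinct features to the matching (their Proposition~5).

The exponential moment method is classical~\citep{chernoff1952}, as is the generating
function of a sum with a random number of terms~\citep[Chapter~XII]{feller1968}.
Large deviations of unnormalized neighborhood sums are also a standard tool for exact
community recovery~\citep{abbe2016,abbe2022}. Analyses of degree-normalized
convolutions, such as that of \citet{baranwal2021}, often begin with degree
concentration instead. Our observation is that the classical computation covers the
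present network in one step.

Other work on geometric graph matching concerns different observations.
\citet{wang2022} treat complete graphs with geometric weights, and
\citet{huang2026a,huang2026b} give algorithms and information-theoretic limits for
spherical random geometric graphs. Matching with Gaussian vertex attributes is
studied by \citet{yang2025} and \citet{yarandi2026}. We use none of these results.

\subsection{Notations}
We write $[n] = \{1, \ldots, n\}$. The rows of a matrix $\X$ are
$\x_1, \ldots, \x_n$, and $\x_i(k)$ is entry $k$ of $\x_i$. The Euclidean inner
product and norm are $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$, and $\one\{\cdot\}$
is an indicator. Limits are taken as $n \to \infty$, and $f \gg g$ means
$g/f \to 0$. A positive number divided by zero is $+\infty$.

\section{PROBLEM DEFINITION} \label{sc:model}
We recall the model of \citet{liu2025}. Its parameters are integers $n \ge 2$ and
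$d, t \ge 1$, and reals $s \in (0, d]$, $q \in (0, 1]$, and $\sigma \ge 0$. In
asymptotic statements $t$ is fixed, while the others may depend on $n$.

\begin{definition}[Random intersection graph]
Let $\X \in \{0,1\}^{n \times d}$ have i.i.d.\ $\Bern(s/d)$ entries. The graph $G_0$
on $[n]$ joins distinct vertices $i$ and $j$ exactly when
$\inner{\x_i}{\x_j} \ge t$.
\end{definition}

\begin{definition}[Noisy and incomplete copy]
A copy $G = (\Y, E)$ of $G_0$ keeps each edge according to an independent $\Bern(q)$
coin. Its features are $\y_i = \x_i + \beps_i$, where the entries $\beps_i(k)$ are
i.i.d.\ $\cN(0, \sigma^2)$ and independent of $\X$ and the coins.
\end{definition}

We observe two copies $G$ and $G'$ of the same $G_0$, made with independent coins and
noise. In $G'$, vertex $i$ is relabeled $\pi^*(i)$ for an unknown permutation
$\pi^*$. The task is to find $\X$ and $\pi^*$.

\section{MAIN RESULTS} \label{sc:main}
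Let $N_i$ be the set of neighbors of $i$ in $G$. The network computes
\begin{equation*}
\z_i(k) = \one\biggl\{\frac{1}{\abs{N_i}} \sum_{j \in N_i} \y_j(k) \ge \theta\biggr\},
\qquad \theta \coloneqq \frac{t}{2s},
\end{equation*}
with any convention at isolated vertices, and computes $\Z'$ from $G'$ in the same
way. It outputs a permutation $\hat\pi$ that minimizes
\begin{equation*}
\ell(\pi) \coloneqq \sum_{i=1}^n \norm{\z_i - \z'_{\pi(i)}}^2.
\end{equation*}
\emph{Perfect recovery} is the event that $\z_i = \z'_{\pi^*(i)} = \x_i$ for all $i$
and that $\pi^*$ is the only minimizer of $\ell$.

As in \citet{liu2025}, the density is described by a parameter $m \in (0, n]$,
defined by $s^2 = td\,(m/n)^{1/t}$. We abbreviate
\begin{equation} \label{eq:r}
r \coloneqq \Bigl(\frac{m}{n}\Bigr)^{1/t} = \frac{s^2}{td} \le 1,
\qquad\text{so that}\qquad \frac{s}{d} = 2r\theta.
\end{equation}

\begin{theorem}[Perfect recovery] \label{th:perf}
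Suppose that $m \le bn$ for a constant $b < 2^{-t}$ and that
\begin{equation} \label{eq:cond}
\min\biggl\{s, \frac{qm}{s}, \frac{qm}{\sigma^2 s^2}\biggr\} \gg \log n + \log d.
\end{equation}
Then the probability of perfect recovery tends to $1$.
\end{theorem}

Intuitively, a neighbor of $i$ shares at least $t$ of the roughly $s$ nonzero
coordinates of $\x_i$. Its mean at each of them is thus at least about
$t/s = 2\theta$, while its mean elsewhere is $2r\theta$. For $r < 1/2$ the threshold
$\theta$ separates the two cases. A neighbor then contributes a drift of order $1/s$
against a variance of order $1/s + \sigma^2$, which suggests the error exponent
$qm/(s + \sigma^2 s^2)$. Theorem~\ref{th:finite} in the appendix gives exactly this
order. The complete proof is in Appendices~\ref{sc:prelim}--\ref{sc:proof}.

\begin{remark}[Relation to the original theorem]
The choice $b = (12t)^{-t}$ gives the result proved by \citet{liu2025}. The density
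assumption holds for large $n$ whenever $m = o(n)$. The explicit error bounds are
compared in Remark~\ref{rm:const}.
\end{remark}

For $r > 1/2$ both means lie above the threshold, which leads to a negative result.

\begin{theorem}[Impossibility of perfect recovery in dense graphs] \label{th:dense}
Suppose that $bn \le m \le n$ for a constant $b > 2^{-t}$ and that \eqref{eq:cond}
holds. Then, with probability tending to $1$, every entry of $\Z$ and $\Z'$ equals
$1$, every permutation minimizes $\ell$, and $\Z \ne \X$.
\end{theorem}

The proof, in Appendix~\ref{sc:dense}, is that of Theorem~\ref{th:perf} with one sign
changed.

\begin{remark}[An example]
Take $t = q = \sigma = 1$, $m = n$, $d = \lfloor \sqrt{n} \rfloor$, and
$s = \sqrt{d}$. The three terms in \eqref{eq:cond} have orders $n^{1/4}$, $n^{3/4}$,
and $n^{1/2}$, yet recovery fails. The fault lies with the threshold $\theta$:
Remark~\ref{rm:thr} gives another threshold that works in dense graphs.
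\end{remark}

\section{OPEN PROBLEMS}
We bounded the moment generating function by a quadratic to keep the proof short.
It would be interesting to know whether optimizing it exactly, jointly with the size
of the support, gives the sharp threshold for feature recovery. The matching may also
be correct when some features are not. Deciding when this happens, for instance as
$m/n \to 2^{-t}$, calls for a direct analysis of the assignment step.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{abbe2016}
E.~Abbe, A.~S. Bandeira, and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.

\bibitem[Abbe et~al.(2022)]{abbe2022}
E.~Abbe, J.~Fan, and K.~Wang.
An $\ell_p$ theory of PCA and spectral clustering.
\emph{Annals of Statistics}, 50(4):2359--2385, 2022.

\bibitem[Baranwal et~al.(2021)]{baranwal2021}
A.~Baranwal, K.~Fountoulakis, and A.~Jagannath.
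Graph convolution for semi-supervised classification: Improved linear separability
and out-of-distribution generalization. In \emph{ICML}, 2021. arXiv:2102.06966.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of
observations. \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Feller(1968)]{feller1968}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~I.
Wiley, third edition, 1968.

\bibitem[Huang et~al.(2026a)]{huang2026a}
D.~Huang, A.~Jiao, S.~Li, and Z.~Li.
Graph matching in random geometric graphs I: Efficient algorithms.
arXiv:2610.16675, 2026.

\bibitem[Huang et~al.(2026b)]{huang2026b}
D.~Huang, A.~Jiao, S.~Li, and Z.~Li.
Graph matching in random geometric graphs II: Information-theoretic limits.
arXiv:2612.38487, 2026.

\bibitem[Kipf and Welling(2017)]{kipf2017}
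T.~N. Kipf and M.~Welling.
Semi-supervised classification with graph convolutional networks.
In \emph{ICLR}, 2017.

\bibitem[Liu and Austern(2025)]{liu2025}
S.~Liu and M.~Austern.
Perfect recovery for random geometric graph matching with shallow graph neural
networks. In \emph{AISTATS}, PMLR 258:910--918, 2025. arXiv:2402.07340.

\bibitem[Wang et~al.(2022)]{wang2022}
H.~Wang, Y.~Wu, J.~Xu, and I.~Yolou.
Random graph matching in geometric models: The case of complete graphs.
In \emph{COLT}, PMLR 178:3441--3488, 2022.

\bibitem[Yang and Chung(2025)]{yang2025}
J.~Yang and H.~W. Chung.
Exact matching in correlated networks with node attributes for improved community
recovery. arXiv:2501.02851, 2025.

\bibitem[Yarandi and Ganassali(2026)]{yarandi2026}
M.~H.~A. Yarandi and L.~Ganassali.
Sharp statistical thresholds for attributed Gaussian graph matching.
arXiv:2603.23305, 2026.

\end{thebibliography}

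\appendix

\section{PRELIMINARIES} \label{sc:prelim}
The following is our only tail bound. The sign $\xi$ selects the upper or the lower
tail.

\begin{proposition}[Chernoff bound for a random sample] \label{pp:tail}
Let $(A_j, Y_j)$, $j \in [N]$, be i.i.d.\ pairs with $A_j \sim \Bern(p)$. Given
$A_j = 1$, let $Y_j$ be the sum of independent $\Bern(\beta)$ and $\cN(0, \sigma^2)$
variables. If $\tau \in (0, 1]$, $\delta \in (0, 1/2]$, and $\xi \in \{-1, 1\}$
satisfy $\xi(\tau - \beta) \ge \delta\tau$, then
\begin{equation*}
\PP\biggl(\xi \sum_{j=1}^N A_j (Y_j - \tau) \ge 0\biggr)
\le \exp\biggl(-\frac{Np\,\delta^2\tau^2}{9\tau + 3\sigma^2}\biggr).
\end{equation*}
\end{proposition}

\begin{proof}
Put $\lambda = \delta\tau/(3\tau + \sigma^2) \le 1/6$ and
$\bar\beta = (1 - \xi\delta)\tau \in (0, 3\tau/2]$. By hypothesis
$\xi(\bar\beta - \beta) \ge 0$, and $e^{\xi\lambda} - 1$ has the sign of $\xi$.
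Since $e^u - 1 \le u + u^2$ for $\abs{u} \le 1$, we get
\begin{equation*}
\beta(e^{\xi\lambda} - 1) \le \bar\beta(e^{\xi\lambda} - 1)
\le \bar\beta(\xi\lambda + \lambda^2)
\le \xi\lambda\tau - \delta\tau\lambda + \tfrac{3}{2}\tau\lambda^2.
\end{equation*}
Hence, with $\gamma = \delta\tau\lambda/2$,
\begin{equation*}
\EE\bigl[e^{\xi\lambda(Y_j - \tau)} \bigm| A_j = 1\bigr]
= \bigl(1 + \beta(e^{\xi\lambda} - 1)\bigr)\, e^{\sigma^2\lambda^2/2 - \xi\lambda\tau}
\le e^{-\delta\tau\lambda + (3\tau + \sigma^2)\lambda^2/2} = e^{-\gamma}.
\end{equation*}
As $\gamma \le 1/24$, we have $1 - e^{-\gamma} \ge 2\gamma/3$. By Markov's inequality,
the probability in question is at most
\begin{equation*}
\EE\, e^{\xi\lambda \sum_j A_j(Y_j - \tau)} \le (1 - p + pe^{-\gamma})^N
\le e^{-2Np\gamma/3}. \qedhere
\end{equation*}
\end{proof}

\section{AN AUXILIARY LEMMA} \label{sc:aux}
In this section $s \ge 2t$, so that $\theta \le 1/4$ and $s/d \le 1/2$ by
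\eqref{eq:r}. Let $S_i$ be the support of $\x_i$ and let
$\cE_i \coloneqq \{2s/3 \le \abs{S_i} \le 4s/3\}$. Apply Proposition~\ref{pp:tail} to
the $d$ entries of $\x_i$, with $p = 1$, no noise, $\beta = s/d$, and
$(\tau, \delta, \xi)$ equal to $(4\beta/3, 1/4, 1)$ or $(2\beta/3, 1/2, -1)$.
This gives
\begin{equation} \label{eq:support}
\PP(\cE_i^c) \le e^{-s/108} + e^{-s/54} \le 2e^{-s/108}.
\end{equation}

\begin{lemma} \label{lm:pair}
Fix $i \in [n]$ and $k \in [d]$, and condition on a value of $\x_i$ for which $\cE_i$
holds. The pairs $(A_j, Y_j) = (\one\{j \in N_i\}, \y_j(k))$, $j \ne i$, are
distributed as in Proposition~\ref{pp:tail}, with
\begin{equation*}
\beta = 2r\theta \quad\text{if } \x_i(k) = 0,
\qquad
\beta \ge \tfrac{3}{2}\theta \quad\text{if } \x_i(k) = 1.
\end{equation*}
If $r \le 1/2$, then also $p \ge \kappa^t qm/n$, where
$\kappa \coloneqq \frac{2}{3}\bigl(1 - \frac{4r}{3}\bigr) \ge \frac{2}{9}$.
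\end{lemma}

\begin{proof}
The pair $(A_j, Y_j)$ is one fixed function of $\x_j$, $\beps_j$, and the coin of
$\{i, j\}$, so the pairs are i.i.d. Moreover, $A_j$ depends only on that coin and on
the entries of $\x_j$ in $S_i$. Conditioning on $A_j = 1$ therefore leaves
$\beps_j(k)$ Gaussian and independent of $\x_j$, and gives $\beta = s/d = 2r\theta$
for $k \notin S_i$.

Write $L = \abs{S_i} \ge t$. By symmetry, $\beta$ is the same for all $k \in S_i$.
Summing over these $k$ gives
$L\beta = \EE[\inner{\x_i}{\x_j} \mid A_j = 1] \ge t$, so
$\beta \ge 3t/(4s) = 3\theta/2$.

Finally, put $a = Ls/(td) \in [2r/3, 4r/3]$. We have $\binom{L}{t} \ge (L/t)^t$, and
$(1 - s/d)^{L/t} \ge 1 - a$ by Bernoulli's inequality. For $r \le 1/2$ it follows that
\begin{equation} \label{eq:p}
\frac{p}{q} = \PP\bigl(\Binom(L, s/d) \ge t\bigr)
\ge \binom{L}{t} \Bigl(\frac{s}{d}\Bigr)^t \Bigl(1 - \frac{s}{d}\Bigr)^L
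\ge \bigl(a(1 - a)\bigr)^t,
\end{equation}
and the right side is at least $(\kappa r)^t = \kappa^t m/n$.
\end{proof}

\section{PROOFS OF THE PERFECT RECOVERY RESULTS} \label{sc:proof}
We prove Theorem~\ref{th:perf} in the following quantitative form.

\begin{theorem}[Perfect recovery for features and matching] \label{th:finite}
Let $s \ge 2t$, and let $2r \le 1 - \delta$ for some $\delta \in (0, 1/2]$. Then
\begin{equation*}
\PP(\Z \ne \X) \le \Delta \coloneqq 2n e^{-s/108}
+ nd \exp\biggl(-\frac{\kappa^t \delta^2 t^2\, qm}{36ts + 24\sigma^2 s^2}\biggr),
\end{equation*}
and perfect recovery fails with probability at most $2\Delta + n^2 e^{-s}$.
\end{theorem}

\begin{proof}
Fix $i$ and $k$, condition on $\x_i$ as in Lemma~\ref{lm:pair}, and put
$\xi = 1 - 2\x_i(k)$. If $\z_i(k) \ne \x_i(k)$, then
\begin{equation} \label{eq:sign}
\xi \sum_{j \ne i} \one\{j \in N_i\}\,\bigl(\y_j(k) - \theta\bigr) \ge 0.
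\end{equation}
This includes the case of an isolated vertex, where the sum is zero.
Lemma~\ref{lm:pair} gives $\xi(\theta - \beta) \ge \delta\theta$ and
$(n - 1)p \ge \kappa^t qm/2$. By Proposition~\ref{pp:tail} with
$\tau = \theta = t/(2s)$, the event \eqref{eq:sign} has conditional probability at
most
\begin{equation*}
\exp\biggl(-\frac{\kappa^t qm\, \delta^2\theta^2}{18\theta + 6\sigma^2}\biggr)
= \exp\biggl(-\frac{\kappa^t \delta^2 t^2\, qm}{36ts + 24\sigma^2 s^2}\biggr).
\end{equation*}
Summing over $k$, adding \eqref{eq:support}, and summing over $i$ proves the first
claim.

The same bound holds for $G'$ after relabeling. When the features of both graphs are
recovered, $\ell(\pi^*) = 0$, and no other permutation has zero loss unless two rows
of $\X$ coincide. For $i \ne j$,
\begin{equation*}
\PP(\x_i = \x_j) = \Bigl(1 - \frac{2s}{d}\Bigl(1 - \frac{s}{d}\Bigr)\Bigr)^d
\le e^{-s},
\end{equation*}
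because $s/d \le 1/2$. A union bound proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:perf}]
Take the constant $\delta = \min\{1/2,\, 1 - 2b^{1/t}\}$ and recall that
$\kappa \ge 2/9$. By \eqref{eq:cond}, both $s$ and $qm/(s + \sigma^2 s^2)$ are
$\gg \log(nd)$. Hence $s \ge 2t$ for large $n$, and $2\Delta + n^2 e^{-s} \to 0$.
\end{proof}

The proof of the main theorem is now complete. What follows is not needed for it.

\begin{remark}[Explicit constants] \label{rm:const}
For $m \le (12t)^{-t} n$, Theorems~4 and~5 of \citet{liu2025} bound
$\PP(\Z \ne \X)$ by $B$ and $\PP(\hat\pi \ne \pi^*)$ by $2B + n^2 e^{-2s}$, where
\begin{equation*}
B = nd\biggl(3\exp\biggl(-\frac{2^{-t} qm}{640 s}\biggr) + 3e^{-s/175}
+ \exp\biggl(-\frac{2^{-t} qm}{128\sigma^2 s^2}\biggr)\biggr).
\end{equation*}
Both follow from Theorem~\ref{th:finite}. We may assume $B < 1$. This forces
$s > 175\log n$ and $m > 1$, hence $n \ge 12^t$ and $s \ge 2t$. Since $r \le 1/12$,
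we have $\kappa \ge 1/2$ and may take $\delta = 1/2$. The fraction in the definition
of $\Delta$ is then at least
\begin{equation*}
\frac{2^{-t} qm}{144 s + 96\sigma^2 s^2}
\ge \frac{2^{-t} qm}{\max\{640 s,\, 128\sigma^2 s^2\}},
\end{equation*}
because $144/640 + 96/128 < 1$. Thus $\Delta \le B - ne^{-s/175}$. As
$n^2 e^{-s} \le ne^{-s/175}$, we also get $2\Delta + n^2 e^{-s} \le 2B$.
\end{remark}

\section{PROOF OF THE IMPOSSIBILITY RESULT FOR DENSE GRAPHS} \label{sc:dense}
We first extend the bound on $p$ in Lemma~\ref{lm:pair} to all $r \le 1$. Halving the
success probability can only decrease the binomial tail in \eqref{eq:p}, and it
replaces $a$ by $a/2 \in [r/3, 2/3]$. Hence
\begin{equation} \label{eq:p_all}
p \ge q\,(r/9)^t = 9^{-t} qm/n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
Let $\delta = \min\{1/2,\, 2b^{1/t} - 1\}$, and let $n$ be large enough that
$s \ge 2t$. On $\cE_i$, Lemma~\ref{lm:pair} gives $\beta \ge (1 + \delta)\theta$ for
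every $k$. If $\z_i(k) \ne 1$, then \eqref{eq:sign} holds with $\xi = -1$. By
Proposition~\ref{pp:tail}, \eqref{eq:support}, and \eqref{eq:p_all}, the probability
that some $\cE_i$ fails or that some entry of $\Z$ or $\Z'$ differs from $1$ is at
most
\begin{equation*}
2ne^{-s/108}
+ 2nd\exp\biggl(-\frac{9^{-t}\delta^2 t^2\, qm}{36ts + 24\sigma^2 s^2}\biggr),
\end{equation*}
which tends to $0$ by \eqref{eq:cond}. Outside this event $\ell$ vanishes
identically, and $\Z \ne \X$ because $\abs{S_1} \le 4s/3 < d$.
\end{proof}

\begin{remark}[A threshold for dense graphs] \label{rm:thr}
If $4^{-t} n \le m \le n$, then \eqref{eq:cond} suffices for perfect recovery once the
network uses the threshold $\tau = (1 + 7^{-t}/2)\,s/d$ in place of $\theta$. To see
this, let $W \sim \Binom(L, s/d)$ in the proof of Lemma~\ref{lm:pair}. Since
$1 - u \ge 4^{-u}$ on $[0, 1/2]$ and $Ls/d \le 4t/3$, we have
$\PP(W = 0) \ge 4^{-4t/3} \ge 7^{-t}$. So for $k \in S_i$,
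\begin{equation*}
\beta = \frac{\EE[W \mid W \ge t]}{L} \ge \frac{\EE[W \mid W \ge 1]}{L}
= \frac{s/d}{1 - \PP(W = 0)} \ge (1 + 7^{-t})\frac{s}{d},
\end{equation*}
while $\beta = s/d$ for $k \notin S_i$. Proposition~\ref{pp:tail} applies in both
cases with $\delta = 7^{-t}/4$. As $\theta/2 \le \tau \le 1$, the proof of
Theorem~\ref{th:finite}, with \eqref{eq:p_all}, again gives an error exponent at
least a constant multiple of $qm/(s + \sigma^2 s^2)$.
\end{remark}

\end{document}
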